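# Privacy Amplification with Optimal Rank Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In amplification by subsampling, a $1$-differentially private mechanism is run on a $p$ fraction of the data, so that the combination is $\varepsilon$-differentially private. We ask how accurately such a sample can preserve the quantiles of $n$ real numbers. Independent sampling has rank error $\Theta(\sqrt{n/p})$. We show that for $46p\le\varepsilon\le1$ and sample size $N=pn\ge2$, the optimal expected maximum rank error is
$$\Theta\left(\frac1p+\min\left\{\frac{\log^{3/2}N}{\sqrt{p\varepsilon}},\ \frac{\log^2N}{\varepsilon}\right\}\right).$$
If only $m$ given quantiles matter, then at rate $p=\varepsilon/46$ the error is $O(\log^{3/2}(m)/\varepsilon)$, which is also optimal. Our sampler only compares data points, needs no gap between quantiles, and preserves pure differential privacy. It relies on the fact that correlated *Gaussian* rounding, although not purely private, becomes so when followed by any purely private mechanism. Our main lower bound uses a test that detects a shift by a fraction of one sample point, even after many points are inserted or deleted.

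## 1 Introduction

Subsampling is the standard way to turn a constant privacy parameter into a small one. If each point of a dataset $X$ is kept independently with probability $p$, then any $1$-differentially private (DP) analysis of the sample is $O(p)$-DP with respect to $X$. For quantiles this is expensive. The sample distorts ranks by about $\sqrt{n/p}$, whereas good private quantile mechanisms have polylogarithmic error. Imola, Boninsegna, Keller, Aamand, Roy Chowdhury, and Pagh [1, Section 4] set amplification aside for this reason.

Keeping every $(1/p)$-th point in sorted order reduces the error to $1/p$. However, one insertion then shifts all later sample points relative to the earlier ones, which a private mechanism can detect. This leads to our question:

> *For a given sampling rate and a given amount of amplification, what is the smallest possible rank error of the sample?*

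Call a sampler *$\varepsilon$-amplifying* if it turns every $1$-DP mechanism into an $\varepsilon$-DP one. We answer the question up to constant factors.

- **The full trade-off.** We give an $\varepsilon$-amplifying sampler that preserves all ranks with the error stated in the abstract, and we prove a matching lower bound for all samplers. There are three regimes (Table 1). In the middle one, the sample can shrink by a logarithmic factor without changing the order of the error.
- **Given quantiles.** For any $m$ target ranks and $p=\varepsilon/46$, the sample quantiles have expected maximum rank error $O(\log^{3/2}(m)/\varepsilon)$. This is independent of $n$, of the domain, and of the spacing of the ranks. It is optimal for evenly spaced quantiles.

Estimating all ranks under $\varepsilon$-DP requires error $\Omega(\log^2(\varepsilon n)/\varepsilon)$ [9, 10]. For $p=\Theta(\varepsilon)$, our sample is therefore more accurate than anything that could be published under the guarantee it provides.

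### 1.1 Relation to Past Work

Amplification by independent sampling goes back to Kasiviswanathan et al. [2]. Balle, Barthe, and Gaboardi [3] analyzed it tightly, along with uniform sampling with and without replacement. All three schemes have square-root rank error.

The closest work we know is by Bun, Drechsler, Gaboardi, McMillan, and Sarathy [4]. They showed that stratified sampling can degrade privacy, and proposed randomized rounding of the stratum sample sizes as a remedy. Their strata are fixed attributes of the records, whereas ours depend on ranks. Independent rounding can also accumulate an error of about $\sqrt m$ sample points over $m$ strata.

Randomized cuts of sorted data appear in [5, 6]. We take from [1] the idea of drawing the cuts by continual counting [7, 8]. The discrete Gaussian was studied as a privacy mechanism in [11], and its use for rounding real vectors is familiar from lattice cryptography [12].

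Tight lower bounds for continual counting are due to Bairaktari, Dahl, and Larsen [9] and to Harrison and Leeman [10]. An amplifying sampler is itself $(0,O(\varepsilon))$-DP, and for that guarantee [10] gives a bound of order $\log^{3/2}(\cdot)/\varepsilon$. This suffices when $p=\Theta(\varepsilon)$, but not for the rest of the trade-off. Our proof borrows their $4$-ary tree, clipped statistics, and telescoping argument. The new part is a test that withstands edits to the sample.

**Our Approach.** We cut the sorted data at noisy ranks and draw an integer quota for each prefix of the resulting strata. We then fill the quotas from an independently sampled pool of candidates. One new data point moves the center of the quota distribution by a $p$ fraction of a lattice vector. Moving it by the whole vector would change the sample by at most one point, and Hölder's inequality shows that a $p$ fraction of the move costs proportionally less.

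**Limitations.** We have not optimized constants and report no experiments. The sampler is calibrated to mechanisms with privacy parameter $1$. It gives the same $\varepsilon$ for smaller parameters, but we do not show a proportionally smaller one.

| Ranks preserved | Regime | Optimal expected error | Theorems |
|---|---|---|---|
| All | $46\le\varepsilon/p\le\log N$ | $\Theta(\log^{3/2}(N)/\sqrt{p\varepsilon})$ | 5.2, 6.1 |
| All | $\log N\le\varepsilon/p\le\log^2N$ | $\Theta(\log^2(N)/\varepsilon)$ | 5.2, 6.1 |
| All | $\varepsilon/p\ge\log^2N$ | $\Theta(1/p)$ | 5.2, 6.1 |
| $m$ evenly spaced | $\varepsilon=46p\le1/24$, $m_0\le m\le\varepsilon n$ | $\Theta(\log^{3/2}(m)/\varepsilon)$ | 5.1, 6.2 |

*Table 1: Our bounds. Throughout, $46p\le\varepsilon\le1$, $N=pn$, and $m_0$ is an absolute constant.*

## 2 Background

A dataset is a finite set $X\subset\mathbb R$; ties can be broken by record identifiers. We write $x_{(r)}$ for its $r$th smallest point and $\mathsf{rank}_X(z)=|\{x\in X:x\le z\}|$. We also write $\mathsf{clip}(x;a,b)=\min(\max(x,a),b)$.

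A *sampler* $\mathcal S$ maps $X$ to a random subset $S\subseteq X$. At rate $p$, its error over all ranks is
$$\mathrm{Disc}(X,S)=\sup_z\left|\mathsf{rank}_S(z)/p-\mathsf{rank}_X(z)\right|.$$
For target ranks $1\le r_1<\dots<r_m\le n$, let $z_i$ be the $\lceil pr_i\rceil$th smallest point of $S$, or $+\infty$ if there is none. Following [1], we set
$$\mathrm{Err}(X,S)=\max_i|\mathsf{rank}_X(z_i)-r_i|.$$
The parameters $n,p,\varepsilon$ and the target ranks are public. Accuracy is measured on datasets of size $n$, while privacy must hold for datasets of every size.

**Differential Privacy.** Datasets are adjacent if they differ by adding or removing one point. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in E]\le e^\varepsilon\Pr[\mathcal M(X')\in E]+\delta$ for all adjacent $X,X'$ and all events $E$. We omit $\delta$ when it is $0$.

**Definition 2.1.** A sampler $\mathcal S$ is *$\varepsilon$-amplifying* if $\mathcal M\circ\mathcal S$ is $\varepsilon$-DP for every $1$-DP mechanism $\mathcal M$.

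Call a bounded function $F\ge0$ on datasets *smooth* if $F(S)\le e\,F(S')$ for all adjacent $S,S'$.

**Lemma 2.2.** *Let $\varepsilon\le1$. A sampler $\mathcal S$ is $\varepsilon$-amplifying if and only if*
$$\mathbb E\,F(\mathcal S(X))\le e^\varepsilon\,\mathbb E\,F(\mathcal S(X'))\tag{1}$$
*for all smooth $F$ and adjacent $X,X'$. In that case $\mathcal S$ is $(0,3\varepsilon)$-DP, and it turns every $(1,\delta)$-DP mechanism into an $(\varepsilon,\varepsilon\delta)$-DP one.*

The proof is in Appendix A. Taking $F(S)=1+(e-1)\mathbf 1[x\in S]$ shows that every point is sampled with probability at most $\varepsilon$. A restriction $p=O(\varepsilon)$ is thus necessary for nontrivial accuracy.

## 3 Proposed Algorithm: $\mathsf{QuotaSample}$

### 3.1 Technical Overview

We would like to split $X$ at the target ranks and take a $p$ fraction of each part. There are three obstacles.

First, an insertion pushes a point across every later cut. As in [1], we hide this by perturbing the cuts. Let $\mathbf u_j$ be the vector with entries $\mathbf 1[i\ge j]$.

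**Lemma 3.1** ([7, 8]; see [1, Lemma 3.1]). *For $m\ge2$ and $0<\eta\le1$ there is a randomized map $\mathsf{CC}_\eta:\mathbb Z^m\to\mathbb Z^m$ such that*
$$\Pr[\mathsf{CC}_\eta(\mathbf r)=R]\le e^\eta\Pr[\mathsf{CC}_\eta(\mathbf r)=R\pm\mathbf u_j]$$
*for all $\mathbf r,R,j$. Moreover, for every $\beta\in(0,1)$, with probability at least $1-\beta$ we have $\|\mathsf{CC}_\eta(\mathbf r)-\mathbf r\|_\infty=O(\log(m)\log(m/\beta)/\eta)$.*

Second, the noisy cuts are displaced by about $\log^2(m)/\eta$, which is more than we can afford. We therefore center the quotas at $p$ times the *actual* prefix sizes. The displacement then matters only through the sampling fluctuation between a cut and its target, which grows as the square root of their distance. These centers depend on the data, and we round them with Gaussian noise along a binary tree.

Third, a quota may ask for a negative number of points, or for all points of a small stratum. We select only from a sparse pool of candidates, and carry any excess or shortfall to the next stratum.

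### 3.2 Implementation Details

Assume $m\ge2$ and $46p\le\varepsilon\le1$. Set
$$\eta=\varepsilon/46,\qquad M=m+1,\qquad r_M=n,\qquad T=\lfloor\log_2M\rfloor+1,\qquad\sigma^2=pT/\eta.$$
Let $\pi(i)$ be $i$ with its lowest nonzero binary digit cleared. For $z\in\mathbb R^M$, with $z_0=0$, define
$$\Phi(z)=\frac1{2\sigma^2}\sum_{i=1}^M(z_i-z_{\pi(i)})^2.$$
Let $\mathcal D_\mu$ be the distribution on $\mathbb Z^M$ with probabilities proportional to $e^{-\Phi(K-\mu)}$. The map $K\mapsto(K_i-K_{\pi(i)})_i$ is a bijection of $\mathbb Z^M$, so these differences are independent one-dimensional discrete Gaussians. Each $K_i$ is a sum of at most $T$ of them. Each $j$ lies in at most $T$ intervals $(\pi(i),i]$, so
$$2\Phi(\mathbf u_j)\le T/\sigma^2=\eta/p.\tag{2}$$

**Algorithm 1: $\mathsf{QuotaSample}$**

1. **Cut.** Draw $R=\mathsf{CC}_\eta(r_1,\dots,r_m)$ and set $R_M=\infty$. Put $x_{(r)}$ in stratum $Y_i$, where $i$ is the least index with $R_i\ge r$.
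2. **Draw quotas.** Let $c_i=|Y_1|+\dots+|Y_i|$. If $\sigma\ge1$, draw $K\sim\mathcal D_{pc}$. Otherwise set $K_i=\lfloor pr_i\rfloor$ for all $i$.
3. **Draw candidates.** Put each point of $Y_i$ in $P_i$ independently with probability $2\eta$. Give all points independent uniform priorities in $[0,1]$.
4. **Select.** Set $s_0=0$. For $i=1,\dots,M$, set $s_i=\mathsf{clip}(K_i;s_{i-1},s_{i-1}+|P_i|)$ and select the $s_i-s_{i-1}$ points of $P_i$ with highest priority. Return the set of selected points.

The noisy ranks may be out of order, and strata may be empty. The algorithm has no failure branch.

## 4 Privacy Analysis

Proofs for this section are in Appendix A.

**Technical Challenge.** Gaussians with different centers have an unbounded likelihood ratio. The quotas are therefore not purely private for any finite parameter, and composition does not apply. Making them purely private would force error of order $\log^2(m)/\varepsilon$ [9, 10].

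**Key Idea.** By Lemma 2.2, we only need to compare expectations of slowly varying functions. For these, a fractional shift of the center has a fractional cost.

**Lemma 4.1.** *Let $\mathbf u\in\mathbb Z^M$, and let $G:\mathbb Z^M\to[0,\infty)$ be bounded with $G(K+\mathbf u)\le e\,G(K)$ for all $K$. Then for all $\mu\in\mathbb R^M$ and $t\in[0,1]$,*
$$\mathbb E_{\mathcal D_{\mu+t\mathbf u}}G\le e^{t(1+2\Phi(\mathbf u))}\,\mathbb E_{\mathcal D_\mu}G.$$

To apply this lemma we need selection to be stable for all quotas, including very unlikely ones.

**Lemma 4.2.** *Fix the priorities. Replacing $K$ by $K\pm\mathbf u_j$ changes the output of Step 4 by at most one point. Adding a point to one $P_j$ changes it by at most two points. Changes are measured in symmetric difference.*

It remains to align the strata of adjacent datasets. The maps in [1, Lemma 4.1] are injections defined on well-separated cuts. By starting the shift just after the cut that closes the new point's stratum, we obtain a bijection on all cuts. This is why we need no gap assumption.

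**Lemma 4.3.** *Let $X'=X\cup\{x\}$. There is a bijection $\Psi$ of $\mathbb Z^m$ such that, for every $R$:*

- *$\Psi(R)-R$ is zero or one of the vectors $\mathbf u_j$;*
- *the strata of $(X',\Psi(R))$ arise from those of $(X,R)$ by adding $x$ and moving at most one other point.*

**Theorem 4.4.** *$\mathsf{QuotaSample}$ is $\varepsilon$-amplifying.*

## 5 Utility Analysis

Proofs for this section are in Appendix B. Throughout, $0<\beta\le1/2$. The algorithm does not depend on $\beta$, so integrating the tail bounds gives the expected errors in Table 1.

### 5.1 Preserving Given Quantiles

**Theorem 5.1.** *Suppose $\sigma\ge1$, and fix $\alpha\ge0$. With probability at least $1-\beta$, for all $i$ and $z$,*
$$|\mathsf{rank}_S(z)-pr_i|\le\alpha\quad\Longrightarrow\quad|\mathsf{rank}_X(z)-r_i|\le\frac{2\alpha}p+O\left(\sqrt{\frac{\log m}{p\varepsilon}}\,\log\frac m\beta\right).$$
*With the same probability, $\mathrm{Err}(X,S)=O\big(\sqrt{\log(m)/(p\varepsilon)}\,\log(m/\beta)\big)$.*

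The condition $\sigma\ge1$ always holds for $p=\varepsilon/46$. So any $(1,\delta)$-DP quantile mechanism with rank error $\alpha$ on the sample becomes an $(\varepsilon,\varepsilon\delta)$-DP mechanism with rank error $O((\alpha+\log^{3/2}m)/\varepsilon)$ on $X$. Its failure probability grows by at most $1/m$.

### 5.2 Preserving All Quantiles

**Theorem 5.2.** *Let $N=pn\ge2$, and run $\mathsf{QuotaSample}$ with $m=\lfloor N\rfloor$ and $r_i=\lceil i/p\rceil$ for $i\le m$. With probability at least $1-\beta$,*
$$\mathrm{Disc}(X,S)=O\left(\frac1p+\min\left\{\sqrt{\frac{\log N}{p\varepsilon}},\ \frac{\log N}\varepsilon\right\}\log\frac N\beta\right).$$

## 6 Lower Bounds

Proofs for this section are in Appendix C.

**Theorem 6.1.** *Let $2p\le\varepsilon\le1$ and $N=pn\ge2$. For every $\varepsilon$-amplifying sampler $\mathcal S$ there is a dataset $X$ of size $n$ with*
$$\mathbb E\,\mathrm{Disc}(X,\mathcal S(X))=\Omega\left(\frac1p+\min\left\{\frac{\log^{3/2}N}{\sqrt{p\varepsilon}},\ \frac{\log^2N}\varepsilon\right\}\right).$$

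Inserting $k$ points at one location should raise the later sample counts by $pk$. A test for such a rise is of limited use here, because inserting about $pk$ points into the sample imitates it. We instead take $pk\le1/2$ and test for a rise of *exactly* that size, separately in many blocks of scales. In most blocks, a small number of edits can only produce an integer rise. The samples of the two datasets are thus far apart in edit distance, which a smooth function can detect.

**Theorem 6.2.** *There is a constant $m_0$ such that the following holds. Let $\varepsilon\le1/24$, $m_0\le m\le\varepsilon n$, and $r_i=\lfloor in/(m+1)\rfloor$. For every $\varepsilon$-amplifying sampler there is a dataset of size $n$ with $\mathbb E\,\mathrm{Err}=\Omega(\log^{3/2}(m)/\varepsilon)$.*

## 7 Conclusion

We determined, up to constants, the rank error that a sample must incur in order to amplify privacy. Two questions remain. Can a single sampler attain our error while mapping every $\varepsilon_0\le1$ to $O(p\varepsilon_0)$? And what is the exact trade-off for rectangles, where a shortfall can no longer be carried along one order?

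## A Omitted Proofs From Sections 2 and 4

### A.1 Proof of Lemma 2.2

If $\mathcal M$ is $1$-DP, then $F(S)=\Pr[\mathcal M(S)\in E]$ is smooth, so (1) implies amplification. Conversely, scale a smooth $F$ so that $F\le1/2$. Releasing a bit with mean $F(S)$ is then $1$-DP, and amplification gives (1).

If $\mathcal M$ is $(1,\delta)$-DP, then $\Pr[\mathcal M(S)\in E]+\delta/(e-1)$ is smooth. Applying (1) leaves an additive term $\delta(e^\varepsilon-1)/(e-1)\le\varepsilon\delta$.

Finally, $1+(e-1)\mathbf 1[S\in E]$ is smooth for every event $E$. By (1), the probability of $E$ changes by at most $e(e^\varepsilon-1)/(e-1)\le3\varepsilon$ between adjacent inputs. ∎

### A.2 Proof of Lemma 4.1

Let $Z_G(\mu)=\sum_KG(K)e^{-\Phi(K-\mu)}$, so that $\mathbb E_{\mathcal D_\mu}G=Z_G(\mu)/Z_1(\mu)$. Since $\Phi$ is a quadratic form,
$$\Phi(z-t\mathbf u)=(1-t)\Phi(z)+t\Phi(z-\mathbf u)-t(1-t)\Phi(\mathbf u).$$
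Hölder's inequality therefore gives
$$Z_G(\mu+t\mathbf u)\le e^{t(1-t)\Phi(\mathbf u)}\,Z_G(\mu)^{1-t}\,Z_G(\mu+\mathbf u)^t.\tag{3}$$
Shifting the summation index by $\mathbf u$ shows $Z_G(\mu+\mathbf u)\le eZ_G(\mu)$. Hence $Z_G(\mu+t\mathbf u)\le e^{t+t\Phi(\mathbf u)}Z_G(\mu)$.

The function $Z_1$ is $\mathbb Z^M$-periodic. Applying (3) to it at $\mu+t\mathbf u$ in direction $-\mathbf u$ gives $Z_1(\mu)\le e^{t\Phi(\mathbf u)}Z_1(\mu+t\mathbf u)$. The two bounds together prove the lemma. ∎

### A.3 Proof of Lemma 4.2

The function $f(K,s,a)=\mathsf{clip}(K;s,s+a)$ is nondecreasing in each argument, and $f(K+1,s+1,a)=f(K,s,a)+1$. Let $d_i$ be the change in $s_i$. In both cases $d_i=0$ for $i<j$.

Suppose $K$ becomes $K+\mathbf u_j$; the other sign follows by symmetry. For $i\ge j$, if $d_{i-1}=0$ then $d_i\in\{0,1\}$, and if $d_{i-1}=1$ then $d_i=1$. So at most one stratum selects one more point, and nothing else changes.

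Suppose a point is added to $P_j$. Then $d_j\in\{0,1\}$, and $0\le d_i\le d_{i-1}$ for $i>j$. If $d_j=0$, only the selection in stratum $j$ can change, by one exchange. If $d_j=1$, stratum $j$ selects all of its candidates in both runs, so it gains exactly the new point. In that case at most one later stratum loses one point. ∎

### A.4 Proof of Lemma 4.3

Let $s=\mathsf{rank}_{X'}(x)$, and let $t=t(R)\le M$ be the least index with $R_t\ge s$. Define $\Psi(R)_i=R_i+\mathbf 1[i>t]$. Changing coordinates after $t$ does not change $t(R)$, so $\Psi$ has the inverse $R\mapsto(R_i-\mathbf 1[i>t(R)])_i$.

Consider the point of rank $r$ in $X$. If $r<s$, its rank is unchanged and its stratum is determined by $R_1,\dots,R_t$, so it does not move. If $r\ge s$, its rank becomes $r+1$, and its stratum has index at least $t$ in both runs. There are three cases.

- If $r<R_t$, the index is $t$ in both runs.
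- If $r>R_t$, the indices are $\min\{i>t:R_i\ge r\}$ and $\min\{i>t:R_i+1\ge r+1\}$, which agree.
- If $r=R_t$, the point may move. There is at most one such point. ∎

### A.5 Proof of Theorem 4.4

Fix a smooth $F$. Steps 2–4 are defined for any tuple $Y$ of $M$ disjoint sets. Let $H(Y,K)$ be the expectation of $F(S)$ over Steps 3–4, and let $V(Y)$ be its expectation over Steps 2–4.

Let $Y'$ arise from $Y$ by adding a point to $Y_j$. That point is a candidate with probability $2\eta$, and otherwise has no effect on Steps 3–4. By Lemma 4.2,
$$(1-2\eta)\,H(Y,K)\le H(Y',K)\le(1+2\eta(e^2-1))\,H(Y,K).$$
Both factors lie in $[e^{-13\eta},e^{13\eta}]$.

If $\sigma<1$, the quotas do not depend on $Y$. If $\sigma\ge1$, their center moves by $p\mathbf u_j$. By Lemma 4.2, Lemma 4.1 applies to $G=H(Y,\cdot)$ with $\mathbf u=\pm\mathbf u_j$ and $t=p$. By (2), the expectation of $G$ changes by a factor of at most $e^{p+\eta}\le e^{2\eta}$ in either direction. In both cases, $V(Y)$ and $V(Y')$ are within a factor $e^{15\eta}$.

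Now let $X'=X\cup\{x\}$. By Lemma 4.3, the strata of $(X,R)$ and $(X',\Psi(R))$ differ by at most three additions or removals, so their $V$-values are within a factor $e^{45\eta}$. By Lemma 3.1, the probabilities of $R$ and $\Psi(R)$ are within a factor $e^\eta$. Since $\Psi$ is a bijection, summing over $R$ gives (1) in both directions, with exponent $46\eta=\varepsilon$. ∎

## B Omitted Proofs From Section 5

Let $\ell=\log(m/\beta)$, so that $T=O(\ell)$. Let $C(r)=|S\cap\{x_{(1)},\dots,x_{(r)}\}|$, and set $c_0=K_0=0$. Note that $C(c_i)=s_i$.

### B.1 Four Estimates

With suitable constants, each estimate below fails with probability at most $\beta/4$.

**Cuts.** For $i\le m$ we have $c_i=\mathsf{clip}(\max_{j\le i}R_j;0,n)$, and $c_M=r_M$. Since the $r_i$ are increasing, Lemma 3.1 gives
$$w:=\max_i|c_i-r_i|=O(T\ell/\eta).$$

**Quotas.** Let $A=\max_i|K_i-pc_i|$. If $\sigma<1$, then $A\le pw+1$.

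Suppose $\sigma\ge1$, and let $\vartheta(a)=\sum_{k\in\mathbb Z}e^{-(k-a)^2/2\sigma^2}$. Periodicity and the one-dimensional case of (3) give $\vartheta(a')/\vartheta(a)\le e^{1/(8\sigma^2)}\le e^{1/8}$ for all $a,a'$. A discrete Gaussian $D$ with center $a$ thus satisfies
$$\mathbb E\,e^{\theta(D-a)}=e^{\theta^2\sigma^2/2}\,\frac{\vartheta(a+\theta\sigma^2)}{\vartheta(a)}\le e^{\theta^2\sigma^2/2+1/8}.$$
Given $R$, each $K_i$ is a sum of at most $T$ independent such variables, with centers summing to $pc_i$. Hence
$$\Pr[|K_i-pc_i|\ge x]\le2e^{T/8-x^2/(2T\sigma^2)}.$$
A union bound gives $A=O(\sigma\sqrt{T\ell})=O(\sigma\ell)$.

**Selection.** Induction on $s_i\le\max(K_i,s_{i-1})$ gives $s_i\le pc_i+A$. Induction on $s_i\ge\min(K_i,s_{i-1}+|P_i|)$ gives
$$s_i\ge\min_{0\le j\le i}(K_j+B_{ji}),\qquad B_{ji}=|P_{j+1}|+\dots+|P_i|.$$
Given $R$, the variable $B_{ji}$ is binomial with parameters $c_i-c_j$ and $2\eta$, so $\mathbb E\,e^{-B_{ji}}\le e^{-\eta(c_i-c_j)}$. By Markov's inequality and a union bound, $B_{ji}\ge\eta(c_i-c_j)-O(\ell)$ for all pairs. Since $p\le\eta$,
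$$B_{ji}\ge(p/\eta)B_{ji}\ge p(c_i-c_j)-O(p\ell/\eta).$$
We conclude that
$$A':=\max_i|s_i-pc_i|\le A+O(p\ell/\eta).\tag{4}$$

**Inside a stratum.** Suppose $\sigma\ge1$, so that $A'=O(\sigma\ell)$. Fix $\Delta\ge0$ and at most $2m$ ranks in $\{0,\dots,n\}$, each within $\Delta$ of a target. We claim that all of them satisfy
$$|C(r)-pr|\le p\Delta/2+C_1\sigma\ell\tag{5}$$
for an absolute constant $C_1$.

Condition on $R$, $K$, and the sizes $|P_i|$, and assume the previous three estimates. The selection in each stratum is then a uniformly random subset of known size. Choose a nonempty stratum $j$ with $c_{j-1}\le r\le c_j$. Its nearer endpoint is at distance $v\le w+\Delta$ from $r$.

The number of selected points between $r$ and that endpoint is hypergeometric. Its mean is $v(s_j-s_{j-1})/(c_j-c_{j-1})$, which is within $2A'$ of $pv$. Bernstein's inequality holds for sampling without replacement [13, Theorem 4], so a union bound gives
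$$|C(r)-pr|\le3A'+O\left(\sqrt{(pw+p\Delta+A')\ell}+\ell\right).$$
Now $pw=O(\sigma^2\ell)$, and $O(\sqrt{p\Delta\ell})\le p\Delta/2+O(\ell)$. This proves (5).

### B.2 Proof of Theorem 5.1

Let $\Delta=\lfloor2(\alpha+C_1\sigma\ell)/p\rfloor+1$. Apply (5) to those ranks $r_i\pm\Delta$ that lie in $\{0,\dots,n\}$. It gives $C(r_i+\Delta)>pr_i+\alpha$ and $C(r_i-\Delta)<pr_i-\alpha$. Since $\mathsf{rank}_S(z)=C(\mathsf{rank}_X(z))$ and $C$ is nondecreasing,
$$\begin{aligned}\mathsf{rank}_S(z)\le pr_i+\alpha&\ \Longrightarrow\ \mathsf{rank}_X(z)<r_i+\Delta,\\ \mathsf{rank}_S(z)\ge pr_i-\alpha&\ \Longrightarrow\ \mathsf{rank}_X(z)>r_i-\Delta.\end{aligned}$$
Each conclusion is automatic when the corresponding rank is out of range. As $\sigma/p=\sqrt{T/(p\eta)}$, the first claim follows.

For the second, take $\alpha=1$ and $z=z_i$. If $z_i=+\infty$, the first implication still applies, and $\mathsf{rank}_X(z_i)=n\ge r_i$. ∎

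### B.3 Proof of Theorem 5.2

We have $\mathrm{Disc}=\max_r|C(r)/p-r|$. Consecutive members of $0,r_1,\dots,r_m,n$ differ by at most $1/p+1$.

If $\sigma\ge1$, apply (5) to the targets with $\Delta=0$, and apply (4) at $c_M=n$. Monotonicity of $C$ gives $\mathrm{Disc}=O(\sigma\ell/p)=O(\ell\sqrt{T/(p\eta)})$.

If $\sigma<1$, consecutive $c_i$ differ by at most $2w+1/p+1$. Monotonicity and (4) give $\mathrm{Disc}=O(1/p+T\ell/\eta)$.

Finally, $\sigma\ge1$ holds exactly when $\sqrt{T/(p\eta)}\le T/\eta$, so the algorithm attains the minimum. ∎

## C Omitted Proofs From Section 6

### C.1 Proof of Theorem 6.1

At a sampled point, $\mathsf{rank}_S/p-\mathsf{rank}_X$ jumps by $1/p-1$, and an empty sample has error $n$. Thus $\mathrm{Disc}\ge1/(4p)$ always. The minimum in the theorem is at most $\log^{3/2}(N)/p$, so this settles the case of bounded $N$. We may therefore assume that $d=\lfloor\log_4(N/6)\rfloor\ge2^{26}$.

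Let $\alpha$ be three times the worst-case expected error. On every dataset of size $n$, $\mathrm{Disc}\le\alpha$ with probability at least $2/3$. Set
$$k=\left\lfloor\min\left\{\frac1{2p},\frac{d}{2^{26}\varepsilon}\right\}\right\rfloor,\qquad\kappa=pk,\qquad\tau=\max\left\{\kappa,\frac{2^{20}p\alpha}d\right\},$$
$$L=\lceil2^{21}\tau^2/\kappa^2\rceil,\qquad B=\lfloor d/L\rfloor.$$
Then $k\ge1$, $\kappa\le1/2$, and $\varepsilon k\ge1/2$. We will prove
$$B\le8\varepsilon k+6.\tag{6}$$

This suffices. Indeed, (6) gives $d<(B+1)L\le2^{22}(8\varepsilon k+7)\tau^2/\kappa^2$. Our choices ensure $2^{22}(8\varepsilon k+7)<d$, so $\tau>\kappa$ and hence $\tau=2^{20}p\alpha/d$. Using $8\varepsilon k+7\le22\varepsilon k$, we obtain $\alpha=\Omega(d^{3/2}\sqrt{k/\varepsilon})$, which is the required bound. To prove (6), assume $B\ge1$.

**The datasets.** For $y\in\{0,\dots,11k\}^{4^d}$, let $X(y)$ contain $y_j$ points in $(j-1,j)$ for each $j$, and $n-\sum_jy_j$ points above $4^d$. In each region we use an initial segment of a fixed list. This is possible because $11k4^d\le n$.

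Draw $y$ uniformly from $\{0,\dots,10k-1\}^{4^d}$, and independently draw $J$ uniformly from $[4^d]$. Obtain $y'$ by adding $k$ to $y_J$. Then $|X(y)\triangle X(y')|=2k$, and $(y',J)$ is within total variation distance $1/10$ of $(y,J)$. For any dataset $S$, define the residual
$$h^{S,y}(j)=\mathsf{rank}_S(j)-p\,\mathsf{rank}_{X(y)}(j),\qquad j\in[4^d].$$

**The test.** View $[4^d]$ as the leaves of an ordered complete $4$-ary tree, and let $v_0\supset\dots\supset v_d=\{J\}$ be the path to $J$. For $0\le t<d$, let $\xi_t\in\{1,2,3,4\}$ specify which child of $v_t$ is $v_{t+1}$. For a vector $h$, let $U_t(h)$ be its maximum on the third child of $v_t$ minus its maximum on the first child.

Divide the first $BL$ levels into $B$ blocks of $L$ consecutive levels. For a block $b$, set
$$W_b(h)=\sum_{t\in b}\big(\mathbf 1[\xi_t=2]-\mathbf 1[\xi_t=4]\big)\,\mathsf{clip}(U_t(h);-2\tau,2\tau).$$
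The block *passes* for $h$ if both of the following hold:

1. at least $L/8$ of its levels have $\xi_t=2$ and $|U_t(h)|\le\tau$;
2. $|W_b(h)|\le\kappa L/16$.

Let $\mathcal A_{y,J}$ be the family of datasets $S$ such that at least $B/2$ blocks pass for $h^{S,y}$.

From now on let $S=\mathcal S(X(y))$ and $g=h^{S,y}$. The vector $g$ is independent of $J$, and $U_t(g)$ is determined by $g$ and $\xi_0,\dots,\xi_{t-1}$. Given $g$, the terms of $W_b(g)$ are thus martingale differences with conditional variance at most $2\tau^2$. By Chebyshev's inequality,
$$\Pr\big[\,|W_b(g)|\ge\kappa L/16\ \big|\ g,\ \text{all }\xi_t\text{ before }b\,\big]\le\frac{512\tau^2}{\kappa^2L}\le2^{-12}.\tag{7}$$

**Claim 1.** $\Pr[\mathcal S(X(y'))\in\mathcal A_{y',J}]\ge1/2$.

By the total variation bound, it is enough to show $\Pr[S\in\mathcal A_{y,J}]\ge0.6$. With probability at least $2/3$ we have $\|g\|_\infty\le p\alpha$. Fix such a $g$.

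On one of the children of $v_t$, the maximum of $g$ is at least $|U_t(g)|$ below its maximum on $v_t$. So the expected decrease of the maximum from $v_t$ to $v_{t+1}$, given $v_t$, is at least $|U_t(g)|/4$. The total decrease is at most $2p\alpha$, and hence $\mathbb E\sum_t|U_t(g)|\le8p\alpha$. The expected number of levels with $|U_t(g)|>\tau$ is therefore at most $2^{-17}d\le2^{-16}BL$.

A block can fail only in one of three ways.

- More than $L/16$ of its levels have $|U_t(g)|>\tau$. In expectation there are at most $2^{-12}B$ such blocks.
- Fewer than $3L/16$ of its levels have $\xi_t=2$. By Chebyshev's inequality this has probability at most $48/L\le2^{-12}$.
- Condition 2 fails. By (7) this has probability at most $2^{-12}$.

By Markov's inequality, more than $B/2$ blocks fail with probability at most $6\cdot2^{-12}$. The claim follows.

**Claim 2.** With probability at least $1-4^{-B}$, every $\tilde S\in\mathcal A_{y',J}$ has $|S\triangle\tilde S|>B/4$.

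Suppose $\tilde S\in\mathcal A_{y',J}$ and $|S\triangle\tilde S|\le B/4$. The residual $\tilde h=h^{\tilde S,y'}$ satisfies
$$\tilde h(j)=g(j)-\kappa\,\mathbf 1[j\ge J]+\sum_{x\in S\triangle\tilde S}\pm\mathbf 1[j\ge\lceil x\rceil].$$
Say that an edit $x$ *spoils* level $t$ if $\lceil x\rceil\in v_t\setminus v_{t+1}$. Each edit spoils at most one level. So at least $B/4$ blocks pass for $\tilde h$ and contain no spoiled level.

Fix such a block $b$. The set of edits with $\lceil x\rceil\in v_{t+1}$ is the same for all $t\in b$. Let $s\in\mathbb Z$ be the sum of their signs. Every other edit contributes a function that is constant on $v_t$. A step located in the second child is $0$ on the first child and $1$ on the third, while a step in the fourth child is $0$ on both. Hence, for $t\in b$,
$$U_t(\tilde h)-U_t(g)=\begin{cases}s-\kappa&\text{if }\xi_t=2,\\0&\text{if }\xi_t=4.\end{cases}$$
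Because $s$ is an integer and $0<\kappa\le1/2$, we have $|s-\kappa|\ge\kappa$.

All nonzero terms of $W_b(\tilde h)-W_b(g)$ have the sign of $s-\kappa$. Each level counted in Condition 1 contributes at least $\min(|s-\kappa|,\tau)\ge\kappa$ in absolute value. Thus $|W_b(\tilde h)-W_b(g)|\ge\kappa L/8$, and Condition 2 gives $|W_b(g)|\ge\kappa L/16$.

So the existence of $\tilde S$ forces the event in (7) to occur in at least $B/4$ blocks. By a union bound over sets of blocks, this has probability at most $2^B(2^{-12})^{B/4}=4^{-B}$, which proves the claim.

**Applying amplification.** For fixed $y$ and $J$, define
$$F(S')=\exp\Big(-\min_{\tilde S\in\mathcal A_{y',J}}|S'\triangle\tilde S|\Big),$$
with $F=0$ if the family is empty. This function is smooth. Apply (1) along the $2k$ steps between $X(y')$ and $X(y)$, and average over $y$ and $J$. The two claims give
$$\tfrac12\le e^{2\varepsilon k}\left(4^{-B}+e^{-B/4}\right)\le2e^{2\varepsilon k-B/4}.$$
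Hence $B\le8\varepsilon k+4\ln4$, which proves (6). ∎

### C.2 Proof of Theorem 6.2

We use the following case of [10, Theorem 1]. There are constants $c,C_0>0$ such that, for $\delta\le1/4$ and $\nu\delta\ge C_0$, every $(0,\delta)$-DP mechanism for the prefix sums of $\nu$ bits has worst-case expected maximum error at least $c\log^{3/2}(\nu\delta)/\delta$. Here adjacent inputs differ in one bit, and the mechanism may see the whole input in advance.

Let $k=\lceil1/\varepsilon\rceil$, $a=\lfloor\sqrt m\rfloor$, $m'=\lfloor a/40\rfloor$, and $\nu=km'$. Set $t_0=0$ and $t_j=r_{aj}$ for $1\le j\le m'$. Since $n/(m+1)\ge k/4$, we have $t_j-t_{j-1}\ge ak/4-1\ge9\nu$. Also $t_{m'}\le n/40$.

Split a string of $\nu$ bits into $m'$ blocks of length $k$. Encode it as a dataset $X$ containing the integers $1,\dots,n-\nu$ and one further point per bit. A bit in block $j$ has its own reserved location in $(t_j-3\nu,t_j-3\nu+1)$, used if the bit is $1$, and another in $(n,n+1)$, used if it is $0$. Changing a bit is one removal and one addition. By Lemma 2.2, the sample is a $(0,6\varepsilon)$-DP function of the string.

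Let $b_j\in[0,\nu]$ be the sum of the first $j$ blocks, and estimate it by
$$\hat b_j=\mathsf{clip}(t_j-\lfloor z_{aj}\rfloor;0,\nu).$$
If $z_{aj}\in[t_j-2\nu,t_j+\nu]$, then $\mathsf{rank}_X(z_{aj})=\lfloor z_{aj}\rfloor+b_j$, so $|\hat b_j-b_j|\le\mathrm{Err}$. Otherwise $\mathrm{Err}\ge\nu$, and the same inequality holds.

Reporting $\hat b_j$ at every position of block $j$ estimates all prefix sums within $\mathrm{Err}+k$. Since $6\varepsilon\nu\ge6m'$, the cited theorem gives, for some input,
$$\mathbb E\,\mathrm{Err}\ge\frac{c\log^{3/2}(6m')}{6\varepsilon}-k.$$
This is $\Omega(\log^{3/2}(m)/\varepsilon)$ once $m_0$ is large enough. ∎
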